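# A SHORT CONVERGENCE PROOF FOR GAUSS-NEWTON METHODS IN NONLINEAR COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Subramanian proposed two damped Gauss-Newton algorithms for Mangasarian's equation form of the nonlinear complementarity problem. We derive both of his local convergence theorems from one Taylor expansion. Suppose that a solution is nondegenerate, that the Jacobian of the problem is Lipschitzian near it, and that the principal submatrix of this Jacobian on the support of the solution is nonsingular. Then, from nearby starting points, both algorithms take full steps and converge quadratically. The eigenvalue condition of the original theorems is not needed.

We also show that the global Lipschitz hypothesis of his theorems on limit points is never satisfied, and that those theorems fail if it is imposed only on bounded sets. We prove them for an Armijo line search, assuming for the second algorithm that the Gauss-Newton matrices remain uniformly positive definite.

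AMS (MOS) Classification: 90C33, 65H10

Keywords: complementarity problem, Gauss-Newton method, quadratic convergence

## SIGNIFICANCE AND EXPLANATION

Near a regular solution, the Gauss-Newton direction equals the error of the current point up to second order. This observation gives the rate of convergence and also settles the line search. The complete argument, starting from the hypotheses on the complementarity problem, takes about a page.

## 1. Introduction

For a differentiable map $F:\mathbb R^n\to\mathbb R^n$, the problem $NLCP(F)$ asks for a point $z^*$ with

$$z^*\ge 0,\qquad F(z^*)\ge 0,\qquad z^{*T}F(z^*)=0 .$$

Mangasarian [1976] rewrote it as a system of equations $G(z)=0$. Subramanian [1985], cited below as [S], applied two damped Gauss-Newton algorithms to $g=\|G\|^2/2$.

The main results of [S] are its Theorems 4.5 and 5.5. They assume that the solution $z^*$ is nondegenerate, that all principal minors of $\nabla F(z^*)$ are nonzero, and that $\nabla F$ is Lipschitzian near $z^*$. They assert local convergence of the first algorithm and local superlinear convergence of the second. The rates improve to superlinear and quadratic, respectively, if $2\gamma^*>K$. Here $\gamma^*$ is the least eigenvalue of $\nabla G(z^*)^T\nabla G(z^*)$ and $K$ is a Lipschitz constant of $\nabla g$. The proofs use Mangasarian's nonsingularity result, a lower bound on the step length, and attraction and rate theorems of Ortega and Rheinboldt [1970].

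The subject was continued by Subramanian [1993] and Subramanian and Xiu [1997]. Jiang [1999] treated the Fischer-Burmeister equation. For general equations, the iteration without line search is the Levenberg-Marquardt method, whose quadratic convergence at a nonsingular zero is classical (see Dennis and Schnabel [1983, Chapter 10]). Yamashita and Fukushima [2001] and Fan and Yuan [2005] replaced nonsingularity by an error bound, and Chen, Yan and Zheng [2026] give a recent proof of that kind. These more general analyses first confine the iterates to a neighborhood. To obtain the rate for the iterates themselves, the last two then separate the singular directions of the Jacobian. Acceptance of the full step is a further argument.

Our proof consists of Lemma 2.3 and Theorem 4.1, and uses only calculus and linear algebra. We expand everything at the solution, so that the error estimate and the line search test are read from the same three formulas. No step length bound, spectral decomposition or outside convergence theorem is needed, and the two algorithms are handled together. The underlying Newton estimate is classical. What we offer is a short and complete route from the hypotheses on $F$ to the behavior of the damped algorithms, with a stronger conclusion than that of [S].

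One clause of [S] needs interpretation. Theorems 4.5 and 5.5 there include the assertion that $\nabla g$ is Lipschitzian, by reference to a condition stated on all of $\mathbb R^n$. Their proofs establish this only near $z^*$, and so does ours: on $\mathbb R^n$ it is false (Proposition 3.3). The same condition is a hypothesis of Theorems 3.4 and 5.2 of [S], on limit points, which we prove as printed and then repair in Section 3. We have not been able to consult the 1993 and 1997 papers, and claim no priority over any corrections they contain.

Norms are Euclidean, with the induced norm for matrices. We put $t_-=\min\{t,0\}$, componentwise for vectors. The diagonal matrix with diagonal $v$ is $\operatorname{diag}(v)$, and $\nabla F$ is the Jacobian of $F$. Proofs end with ∎.

## 2. The equations and their Jacobian

The function used in [S] is

$$G_i(x)=(F_i(x)-x_i)^2-F_i(x)|F_i(x)|-x_i|x_i| .$$

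Since $t|t|=t^2-2(t_-)^2$, we can write it as

$$G_i(x)=-2x_iF_i(x)+2\big((x_i)_-\big)^2+2\big(F_i(x)_-\big)^2. \tag{2.1}$$

Expressions of this type are familiar from work on equation reformulations; see Kanzow [1994]. The derivative of $(t_-)^2$ is $2t_-$, so

$$\nabla G(x)=\operatorname{diag}\big(4x_--2F(x)\big)+\operatorname{diag}\big(4F(x)_--2x\big)\nabla F(x). \tag{2.2}$$

We set $g=\|G\|^2/2$ and $A=\nabla G^T\nabla G$, and note that $\nabla g=\nabla G^TG$.

Call a solution $z^*$ of $NLCP(F)$ *regular* if it is nondegenerate, meaning $z^*+F(z^*)>0$, and the principal submatrix $\nabla F(z^*)_{PP}$ is nonsingular, where $P=\{i:z_i^*>0\}$. The second requirement is void if $P$ is empty. The solutions considered in Theorems 4.5 and 5.5 of [S] are regular. Part (1) of the next lemma is essentially due to Mangasarian [1976], and part (2) is essentially Lemma 4.2 of [S].

**2.3 Lemma.**

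(1) *If $z^*$ is a regular solution, then $G(z^*)=0$ and $J=\nabla G(z^*)$ is nonsingular.*

(2) *If $\nabla F$ is Lipschitzian on a closed ball, so are $\nabla G$ and $\nabla g$.*

**Proof**

(1) Every term of (2.1) vanishes at $z^*$. By (2.2), the equation $Jv=0$ says that

$$F_i(z^*)\,v_i+z_i^*\,(\nabla F(z^*)v)_i=0\qquad(1\le i\le n).$$

For $i\notin P$ we have $z_i^*=0<F_i(z^*)$, so $v_i=0$. For $i\in P$ we have $F_i(z^*)=0<z_i^*$, so the remaining equations are $\nabla F(z^*)_{PP}\,v_P=0$. Hence $v=0$.

(2) On the ball $\nabla F$ is bounded, so $F$ is Lipschitzian. Sums, products and negative parts of Lipschitzian functions on a compact set are Lipschitzian. Apply this to (2.1), (2.2) and $\nabla g=\nabla G^TG$. ∎

## 3. The algorithms and their limit points

### 3.1 Algorithm

Fix $\sigma\in[0,1/2)$, a starting point $x^0$, and one of the rules (a), (b) below. Iteration $k$ is as follows.

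1. Stop if $\nabla g(x^k)=0$.
2. Let $\gamma_k$ be the least eigenvalue of $A(x^k)$. Under rule (a), take $\lambda_k=g(x^k)$. Under rule (b), take $\lambda_k=0$ if $\gamma_k>0$, and $\lambda_k=g(x^k)$ otherwise.
3. Compute $p^k=(A(x^k)+\lambda_kI)^{-1}\nabla g(x^k)$.
4. Put $x^{k+1}=x^k-\omega_kp^k$, where $\omega_k$ is the first $\omega$ in the list $1,\frac12,\frac14,\dots$ for which $(x,p)=(x^k,p^k)$ satisfies

$$g(x)-g(x-\omega p)>\sigma\omega\,\nabla g(x)^Tp. \tag{3.2}$$

With $\sigma=0$, rules (a) and (b) give exactly Algorithms 3.3 and 5.1 of [S]. With $\sigma>0$, (3.2) is the test of Armijo [1966].

The iteration is well defined. If $\nabla g(x^k)\ne0$, then $g(x^k)>0$, so the matrix in step 3 is positive definite and $\nabla g(x^k)^Tp^k>0$. By differentiability of $g$, (3.2) holds for all small $\omega>0$.

The rest of this section is independent of Section 4. Theorems 3.4 and 5.2 of [S] state that, for $\sigma=0$, limit points of the iterates are stationary for $g$. Both assume that $\nabla g$ is Lipschitzian on $\mathbb R^n$, along with bounds on $\|\nabla G(x^k)\|$. As printed they are true, but vacuously so.

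**3.3 Proposition.** *There is no differentiable $F$ for which $\nabla g$ is Lipschitzian on $\mathbb R^n$.*

**Proof**

Let $x=(-t,0,\dots,0)^T$ with $t>0$, and put $f=F_1(x)_-$. Since $F_1(x)\ge f$, (2.1) gives

$$G_1(x)\ge 2tf+2t^2+2f^2\ge\tfrac32t^2 .$$

Thus $g(x)\ge\frac98t^4$. A function with a globally Lipschitzian gradient grows at most quadratically. ∎

The natural remedy is to assume the Lipschitz condition only on bounded sets, but then both theorems are false. It is well known that a test of simple decrease can permit oscillation (Dennis and Schnabel [1983, Section 6.3]). We show that it does so for these two algorithms.

### 3.4 Examples

Take $n=1$ and $\sigma=0$. For each function $h>0$ below, let $F$ be a smooth function on $\mathbb R$ equal to $h(x)/(2x)$ for $x\ge1/2$. On that half-line $G=-h$, and the direction in step 3 is $p=hh'/(h'^2+\lambda)$.

*Rule (a).* Let $h(x)=\exp\big(9(x-1)^2/16\big)$ and write $x=1+2s/9$. Then $p=4s/(8+s^2)$, and a full step sends $s$ to $-\varphi(s)$, where $\varphi$ is the odd function

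$$\varphi(s)=\frac{s(10-s^2)}{8+s^2}.$$

We have

$$s-\varphi(s)=\frac{2s(s^2-1)}{8+s^2},\qquad \varphi(s)-1=\frac{(s-1)(2-s)(s+4)}{8+s^2}.$$

Hence $1<\varphi(s)<s$ for $1<s<2$. Starting from $s=3/2$, full steps alternate the sign of $s$ and decrease $|s|$ strictly to the fixed point $1$. Since $g$ increases with $|s|$, all these steps are accepted. The limit points are $x=7/9$ and $x=11/9$, and neither is stationary.

*Rule (b).* Let $h(x)=(3(x-3)^2+1)^{1/3}$ and write $x=3+s$. A full step sends $s\neq0$ to $-(s+1/s)/2$. Starting from $s=2$, the sign again alternates, $|s|$ decreases strictly to $1$, and all full steps are accepted. The limit points $x=2$ and $x=4$ are not stationary.

In both examples the iterates remain in a compact subset of $(1/2,\infty)$, and $|\nabla G(x^k)|$ is bounded above and away from zero. By Lemma 2.3, $\nabla g$ is Lipschitzian on bounded sets.

A positive $\sigma$ removes the difficulty, and no Lipschitz condition is then required. The proof is the standard continuity argument for descent methods (cf. Polak [1971]).

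**3.5 Theorem.** *Let $0<\sigma<1/2$, and suppose that Algorithm 3.1 does not terminate. Assume that either*

(i) *$\nabla F$ is continuous, or*

(ii) *$\nabla g$ is continuous and $\sup_k\|\nabla G(x^k)\|<\infty$.*

*Under rule* (b), *assume also that $\liminf_k\gamma_k>0$. Then every limit point of $\{x^k\}$ is a stationary point of $g$.*

**Proof**

Suppose that $x^k\to\bar x$ along a subsequence and $\nabla g(\bar x)\ne0$. Then $g(\bar x)>0$. In either case $\nabla g$ is continuous and $A(x^k)$ is bounded along the subsequence. Passing to a further subsequence, we may assume that $A(x^k)+\lambda_kI\to B$. The matrix $B$ is positive definite: under rule (a) because $\lambda_k\to g(\bar x)>0$, and under rule (b) by the assumption on $\gamma_k$. Therefore $p^k\to\bar p=B^{-1}\nabla g(\bar x)$, and $\nabla g(\bar x)^T\bar p>0$.

Choose $\omega\in\{1,\frac12,\dots\}$ satisfying (3.2) at $(\bar x,\bar p)$. The inequality is strict, so it also holds at $(x^k,p^k)$ for all large $k$ in the subsequence. For these $k$ we have $\omega_k\ge\omega$, and

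$$g(x^k)-g(x^{k+1})>\sigma\omega\,\nabla g(x^k)^Tp^k\longrightarrow\sigma\omega\,\nabla g(\bar x)^T\bar p>0 .$$

But the whole sequence $g(x^k)$ is decreasing and nonnegative, so the left side tends to zero. This is a contradiction. ∎

## 4. Quadratic convergence near a regular solution

We now prove the main theorem. It includes $\sigma=0$, so it applies to the algorithms of [S] without any change.

**4.1 Theorem.** *Let $z^*$ be a regular solution of $NLCP(F)$, let $\nabla F$ be Lipschitzian near $z^*$, and let $0\le\sigma<1/2$. There are a closed ball $N$ of positive radius centered at $z^*$ and a constant $C$ with the following properties.*

(1) *If $x^0\in N$, then Algorithm 3.1, under either rule, stays in $N$ and can stop only at $z^*$. At each step $\omega_k=1$ and*

$$\|x^{k+1}-z^*\|\le C\|x^k-z^*\|^2\le\tfrac12\|x^k-z^*\| .$$

*Thus the iterates reach $z^*$ or converge to it quadratically.*

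(2) *On $N$, the gradient $\nabla g$ is Lipschitzian, and $\|\nabla G\|$ is bounded above and away from zero.*

**Proof**

Let $x=z^*+e$ with $\varepsilon=\|e\|>0$ small, and let $0\le\lambda\le g(x)$. This range covers both rules. The constants in the $O$-terms below are independent of $x$ and $\lambda$.

By Lemma 2.3, $\nabla G(x)=J+O(\varepsilon)$. Integrating from $z^*$ to $x$ gives $G(x)=Je+O(\varepsilon^2)$. Multiplying out, with $H=J^TJ$, we obtain

$$g(x)=\tfrac12\|Je\|^2+O(\varepsilon^3),\qquad \nabla g(x)=He+O(\varepsilon^2),\qquad A(x)+\lambda I=H+O(\varepsilon), \tag{4.2}$$

where the last formula uses $\lambda\le g(x)=O(\varepsilon^2)$. Since $H$ is nonsingular, $\nabla g(x)\ne0$, the matrix $A(x)+\lambda I$ is invertible, and the search direction is

$$p=\big(H^{-1}+O(\varepsilon)\big)\big(He+O(\varepsilon^2)\big)=e+O(\varepsilon^2).$$

In other words, there is a constant $C$ such that

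$$\|(x-p)-z^*\|\le C\varepsilon^2. \tag{4.3}$$

The first formula of (4.2), applied at $x-p$, now gives $g(x-p)=O(\varepsilon^4)$. Hence

$$g(x)-g(x-p)-\sigma\nabla g(x)^Tp=\big(\tfrac12-\sigma\big)\|Je\|^2+O(\varepsilon^3)>0$$

for small $\varepsilon$, because $J$ is nonsingular. So the full step passes the test (3.2).

Choose $\delta>0$ such that all of this holds for $0<\varepsilon\le\delta$ and $C\delta\le1/2$. Let $N$ be the closed ball of radius $\delta$ about $z^*$. From any point of $N$ other than $z^*$ the algorithm takes a full step, which by (4.3) at least halves the distance to $z^*$. Assertion (1) follows by induction. After decreasing $\delta$ if necessary, assertion (2) follows from Lemma 2.3 and $\nabla G(x)=J+O(\varepsilon)$. ∎

### 4.4 Remarks

1. With $\sigma=0$, rule (a) yields Theorem 4.5 of [S] and rule (b) yields Theorem 5.5, their Lipschitz clauses being understood on $N$. Only one principal minor of $\nabla F(z^*)$ has been used, and the rate for rule (a) is improved from superlinear to quadratic.

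2. The discarded condition $2\gamma^*>K$ is restrictive. By (4.2), any Lipschitz constant $K$ of $\nabla g$ near $z^*$ is at least the largest eigenvalue of $H$. The condition therefore forces $\|J\|\,\|J^{-1}\|<\sqrt2$. It already fails for $F(x)=x+(1,2)^T$, where $z^*=0$ and $J=-2\operatorname{diag}(1,2)$.

3. Nondegeneracy cannot be omitted from Theorem 4.1. For $n=1$ and $F(x)=x$ we have $G(x)=-2x|x|$. Rule (b) then gives $x^{k+1}=x^k/2$, which converges only linearly.
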